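# On Bounded Traces and the Optimal Speed of Speculative Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossless speculative decoding, in which a cheap draft model helps to sample from a large autoregressive model and each call to the large model evaluates at most $B$ prefixes. We determine the optimal number of tokens per call up to an additive constant. When the two models are drawn independently at each context, with mean Kullback–Leibler divergence $D$ per token after calibration, this number is
$$\frac{\log B-\frac12\log\log B}{D}+O(1).$$
The only exception occurs when the drafter can predict the likelihood ratio of a target token exactly. The $\log\log B$ term is then absent. The converse covers all decoders, whatever their drafting rule, verification rule or computing power. The displayed speed is attained by a new tree verifier that runs in linear time. Its guarantee also holds, without independence, for every pair of models with per-token divergence at most $D$ and bounded per-token $\chi^2$-divergence. The verifier adapts an idea from off-policy temporal-difference learning: a product of importance sampling ratios is kept bounded by a stopping rule that depends on the product itself.

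## 1 Introduction

We consider exact sampling from a large autoregressive model, called the target. Sampling token by token takes one call to the target per token. In speculative decoding (Leviathan et al., 2023; Chen et al., 2023), a cheap draft model proposes continuations, the target evaluates them in parallel, and a verification rule extracts several tokens with exactly the target distribution. The proposals may form a tree (Miao et al., 2024), whose size is limited by the number $B$ of prefixes that one call can process. Our aim is to find how many tokens per call this budget can buy.

Yin et al. (2024) asked for the fundamental limit of speculative decoding and found it for a single draft verified token by token. For trees, the known growth rates in $B$ concern restricted families of methods: token-by-token verification (Chen et al., 2024; Kobus and Gündüz, 2025) and deterministic drafting (Pankratov and Alistarh, 2025). Verifying a whole block jointly is better than verifying its tokens separately (Sun et al., 2025). With several drafts, however, the best joint rule is characterized by an intractable program (Thomas et al., 2026). We know of no published result that identifies even the leading constant of the optimal speed over all decoders.

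We determine that speed up to an additive constant. Our starting point is the work of Yu, Mahmood and Sutton (2018) on off-policy temporal-difference (TD) learning. There, the eligibility trace accumulates products of importance sampling ratios. They keep it bounded by choosing the parameter $\lambda_t$ from the previous trace. This choice defines a randomized stopping time, so by the strong Markov property the true value function still solves the resulting Bellman equation.

In our setting the draft plays the part of the behavior policy, and the trace must stay in $[0,1]$ because it represents a probability. Branching in the draft tree shrinks the trace, and pruning enlarges it. A round of decoding ends when the trace would leave its range. We show that this stopping time can be realized by one pass from the leaves to the root (Theorem 2.1), and we construct trees on which it occurs as late as possible (Theorem 3.2). A converse for arbitrary decoders (Theorem 3.3) completes the characterization (Theorem 3.1).

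Section 2 presents the scheme and proves that it is lossless. Section 3 derives the optimal speed. Section 4 works out two examples, one of which separates our scheme from all token-by-token verifiers by an arbitrarily large factor. Two auxiliary estimates are proved in the appendices.

## 2 Tree Verification with Bounded Traces

We set up the problem in Section 2.1, describe the scheme in Section 2.2, and identify its stopping time in Section 2.3.

### 2.1 Preliminaries

Let $\mathcal A$ be a finite vocabulary. For each finite string $x$, the target and the draft specify next-token distributions $q_x$ and $p_x$. The importance sampling ratio is $\rho_x(y)=q_x(y)/p_x(y)$, with $0/0=0$ and $c/0=\infty$ for $c>0$. Logarithms are natural.

A *decoder with budget $B$* has free access to the draft and to randomness. It learns $q_x$ only by evaluating $x$ in a *call*. Each call adds at most $B$ strings to the evaluated set, and that set must remain closed under taking prefixes. This reflects the fact that a transformer has to process a prefix before its extensions.

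After $R$ calls, the decoder outputs a string of a prescribed length $T$. It is *lossless* if the output has the target distribution. Its *speed* is $T/\mathbb E R$. We impose no other restriction. In particular, a decoder need not sample its drafts from $p$, and it may postpone all commitments until its last call.

We work under either of two conditions. The first concerns a fixed pair of models.

**Condition 2.1 (Bounded mismatch).** There are constants $D>0$ and $\chi<\infty$ such that, for every string $x$,
$$\sum_y q_x(y)\log\rho_x(y)\le D,\qquad \sum_y q_x(y)\rho_x(y)\le\chi .$$

A decoder tailored to one fixed target needs no calls, so a converse requires uncertainty about the target. The second condition supplies it. Independence assumptions of this kind are customary in analyses of speedup (Leviathan et al., 2023; Pankratov and Alistarh, 2025).

**Condition 2.2 (Independent contexts).** The pairs $(d_x,q_x)$, indexed by strings $x$, are i.i.d. with a known law. Here $d_x$ takes values in a standard Borel space and represents the cheap information at $x$, such as the outputs of one or more small models. The decoder sees every $d_x$. We set $p_x=\mathbb E[q_x\mid d_x]$ and assume that $q_x\ne p_x$ with positive probability.

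We call the collection of pairs the *environment* and $p$ the *calibrated draft*. Under Condition 2.2, losslessness is required conditionally on the environment, while $\mathbb ER$ averages over it.

Let $Y_1,Y_2,\ldots$ be generated by the target, and write
$$Y_1^t=(Y_1,\ldots,Y_t),\qquad \rho_t=\rho_{Y_1^{t-1}}(Y_t),\qquad Z_t=\rho_1\cdots\rho_t,\qquad Z_0=1 .$$
We use the same notation for continuations of a given context.

Under Condition 2.2, the triples $(d_{Y_1^{t-1}},q_{Y_1^{t-1}},Y_t)$ are i.i.d., because $Y_1^{t-1}$ depends on the environment only at shorter strings. Since $q_x(y)^2\le q_x(y)$, calibration gives the first of the bounds
$$\mathbb E\rho_1\le|\mathcal A|,\qquad \mathbb E\rho_1^{-1}\le1, \tag{2.1}$$
and the second is immediate. Hence the quantities
$$D=\mathbb E\log\rho_1>0,\qquad V=\mathbb E\big[\operatorname{Var}(\log\rho_1\mid d_\emptyset,Y_1)\big]$$
are finite. The first is the mean divergence per token. The second measures the fluctuation of the log-ratio that the drafter cannot predict.

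### 2.2 Our Scheme

#### 2.2.1 Formulation and Examples

The decoder works in rounds. Each round starts at the current output and uses a *branching rule*, which assigns a number $m(x)\ge0$ to each extension $x$ of that output.

For $m\ge0$, let $K$ take values in $\{\lfloor m\rfloor,\lfloor m\rfloor+1\}$ with mean $m$. Define
$$F_m(u)=1-\mathbb E(1-u)^K,\qquad u\in[0,1],$$
where $0^0=1$. For $m>0$ this function is continuous and strictly increasing, and $F_m(1)=\min\{m,1\}$.

**Drafting.** Label the root with the current output. A node with label $x$, $|x|<T$, receives an independent number $K$ of children with mean $m(x)$. Each child is labeled $xy$ for an independent $y\sim p_x$. Nodes with equal labels are kept distinct. If the tree has $N$ nodes, we evaluate their labels in order of length, using at most $\lceil N/B\rceil$ calls.

**Verification.** Proceeding from the leaves, each node returns a number $u\in(0,1]$ and a string $w$. Consider a node with label $x$, and put $m=m(x)$.

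1. If $|x|=T$, return a uniform number and the empty string.
2. If $|x|<T$ and the node has no children, return a uniform number from $(m,1)$ and one independent token drawn from $q_x$. This case requires $m<1$.
3. Otherwise, each child makes an *offer* $(u',w')$. Suppose the child has token $y$ and returned $(u,w)$.
   - If $u\le\rho_x(y)$, its offer is $(u/\rho_x(y),\,yw)$.
   - If not, draw $y'$ with probability proportional to $(q_x(y')-p_x(y'))^+$, draw $u'$ uniformly from $(1/\rho_x(y'),1)$, and offer $(u',y')$.

   Take the offer with the smallest $u'$, and return $(F_m(u'),w')$.

The string returned by the root is appended to the output. Verification takes $O(N|\mathcal A|)$ arithmetic operations and uses the target only at labels of the tree.

Along a path from the root, let $m_t$ be the mean number of children of the node at depth $t-1$. Put
$$W_0=1,\qquad W_t=m_1\cdots m_t .$$
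If the rule depends only on depth, then $W_t$ is the expected width of the tree at depth $t$. We will use two rules.

**Example 2.1 (Peaked tree).** Let $n$ be the largest integer with $8\sqrt n\,e^{Dn}\le B$. Put $s=\sqrt n$, $a=Dn$, and
$$W_t=\exp\big(a-|t-n|/s\big),\qquad t\ge1. \tag{2.2}$$
Thus the root has many children, $m_t=e^{1/s}$ for $2\le t\le n$, and $m_t=e^{-1/s}$ for $t>n$. The rule depends only on $B$ and $D$. By the choice of $n$,
$$a=\log B-\tfrac12\log\log B+O(1). \tag{2.3}$$

**Example 2.2 (Predictable ratios).** Suppose Condition 2.2 holds with $V=0$. Then $\log\rho_1=\ell(d_\emptyset,Y_1)$ almost surely for some real function $\ell$. We may take $\ell\ge0$, since $\mathbb E[\rho_1^{-1}\mid d_\emptyset,Y_1]\le1$.

The drafter can compute the sum $S_t$ of $\ell$ over the first $t$ edges of any path. Put $a=\log B$, and let $W_t$, $t\ge1$, be the largest power of two not exceeding $e^{(a+S_{t-1})/2}$. Use the integer $m_t=W_t/W_{t-1}$ as long as $W_0+\cdots+W_t\le B$. Otherwise, cut the path off by setting $m_t=0$.

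This tree has at most $B$ nodes. To see this, walk from the root to a leaf by choosing children uniformly. A node at depth $t$ is visited with probability $1/W_t$. The number of nodes therefore equals the expected sum of the $W_t$ along the walk, which is at most $B$.

#### 2.2.2 Comparison with Previous Work

The closest predecessor is block verification (Sun et al., 2025; see also Hu and Huang, 2024). With $m\equiv1$, our scheme has the same acceptance probabilities as that method. The addition is the uniform number passed upward. It lets a node compare its subtrees and compensate for pruned ones without disturbing the target distribution.

SpecTr (Sun et al., 2023), SpecInfer (Miao et al., 2024), Sequoia (Chen et al., 2024) and the rules of Khisti et al. (2025) work from the root down and commit to one token at a time. Sequoia obtains $\Omega(\log B/\log\log B)$ tokens per call under a power-law assumption on acceptance rates. Kobus and Gündüz (2025) connect tree design to Tunstall coding and bound the accepted length through the entropy of an acceptance distribution. Section 4.1 shows that no rule of this token-by-token kind is optimal in general, even up to a universal constant factor.

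Pankratov and Alistarh (2025) use branching random walks to bound the speed of deterministic drafting by a multiple of $\log B$. Their coefficient involves the entropy of the target. Our converse also studies additive scores on a tree, but it uses likelihood ratios and permits arbitrary randomization.

Several recent rules treat multiple drafts and multiple positions jointly (Weng et al., 2025, 2026; Thomas et al., 2026; Lin et al., 2026). They address the verification of given drafts. Our problem is to optimize drafting and verification together over an entire generation.

Random branching and pruning with compensating weights go back to splitting methods in Monte Carlo (Kahn and Harris, 1951). Selecting the smallest of several random scores is familiar from exponential races (Li and El Gamal, 2018; Kobus and Gündüz, 2025).

### 2.3 The Associated Randomized Stopping Time

Fix the models, the context at the root and the branching rule. Neither of Conditions 2.1 and 2.2 is needed in this subsection.

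Let $Y$ be an infinite target continuation, and let $e_0$ be an independent uniform number. For $t\ge1$, define
$$\lambda_t=\mathbf 1\Big\{e_{t-1}\le F_{m_t}\big(\min\{1,1/\rho_t\}\big)\Big\},\qquad
e_t=\rho_t\,F_{m_t}^{-1}(e_{t-1})\quad\text{if }\lambda_t=1. \tag{2.4}$$
Thus $\lambda_t=1$ exactly when the next trace is defined and lies in $[0,1]$. Let $\tau$ be the first $t$ with $\lambda_t=0$. It is a randomized stopping time for $Y$.

**Theorem 2.1.** *If $L$ tokens remain to be generated, the pair returned by the root has the law of $(e_0,Y_1^{\tau\wedge L})$. Consequently, the decoder is lossless. Its output and round boundaries have the law obtained by applying (2.4) repeatedly along one target sequence, with a fresh uniform number in each round.*

To estimate $\tau$, put $c(m)=\mathbb E[K(K-1)]/m$ for $m>0$. Direct calculation gives
$$c(m)\le m,\qquad c(m)=0\ \text{ for }m\le1,\qquad c(m)=2(1-1/m)\le2\log m\ \text{ for }1\le m\le2. \tag{2.5}$$

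**Lemma 2.1.** *For $t\ge1$, on the event $W_t>0$,*
$$\mathbb P(\tau\le t\mid Y)\le\sum_{j=2}^t c(m_j)\frac{Z_{j-1}}{W_j}+\max_{1\le j\le t}\frac{\max\{Z_{j-1},Z_j\}}{W_j}. \tag{2.6}$$

The maximum compares the likelihood ratio with the width of the tree. The sum accounts for shared ancestry. It resembles the resistance in the second-moment bound for percolation on trees (Lyons, 1992).

**Proof of Theorem 2.1.** We use induction on $L$. The case $L=0$ is step 1.

Let $L\ge1$ and consider a node with label $x$. By induction, a child has token $y\sim p_x$ and returns a uniform number $u$ independent of $y$. Given $(y,u)$, its string is distributed as the stopped target continuation of $xy$ with initial trace $u$.

We compute the joint density of the number $u'$ and the first token of this child's offer. The first branch of step 3 contributes
$$p_x(y)\rho_x(y)=q_x(y)\qquad\text{on }0<u'\le\min\{1,1/\rho_x(y)\}.$$
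On this region the string continues from $xy$ with trace $\rho_x(y)u'$.

The second branch has probability $\sum_y(p_x(y)-q_x(y))^+=\sum_y(q_x(y)-p_x(y))^+$. It therefore contributes
$$\frac{q_x(y)-p_x(y)}{1-1/\rho_x(y)}=q_x(y)\qquad\text{on }1/\rho_x(y)<u'<1 .$$
On this region the string ends at $y$.

It follows that $u'$ is uniform and the first token is an independent draw from $q_x$. The string continues, with trace $\rho_x(y)u'$, exactly when that trace is at most one.

Given the number of children, the offers are i.i.d. The winner is selected using only their numbers. Hence, given that the smallest number equals $z$, the winning string has the law just described with $u'=z$. Moreover,
$$\mathbb P\big(K\ge1,\ \min u'\le z\big)=F_m(z).$$
So step 3 returns a number $e$ with density one on $(0,F_m(1))$, together with the string prescribed by (2.4) for $F_m^{-1}(e)=z$. Step 2 occurs with probability $1-F_m(1)$ and supplies density one on $(F_m(1),1)$. On that interval (2.4) stops after one target token, as step 2 does. This completes the induction.

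Finally, $\tau\wedge L$ is a bounded stopping time for the filtration generated by $e_0$ and $Y$. By the strong Markov property, the tokens after it form a target continuation of the tokens up to it. Applying this at each round proves the remaining assertions. ∎

**Proof of Lemma 2.1.** Given $K$, let $X$ be binomial with parameters $K$ and $u$. Then
$$F_m(u)=\mathbb P(X\ge1)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}=\frac{mu}{1+c(m)u},
\quad\text{so}\quad
\frac1{F_m(u)}\le\frac1{mu}+\frac{c(m)}m . \tag{2.7}$$

Suppose $\tau=i\le t$. For $j<i$ we have $e_{j-1}=F_{m_j}(e_j/\rho_j)$, so (2.7) gives
$$\frac{Z_{j-1}}{W_{j-1}e_{j-1}}\le\frac{Z_j}{W_je_j}+c(m_j)\frac{Z_{j-1}}{W_j}.$$
At time $i$, the condition $\lambda_i=0$ and (2.7) give
$$\frac{Z_{i-1}}{W_{i-1}e_{i-1}}\le\frac{\max\{Z_{i-1},Z_i\}}{W_i}+c(m_i)\frac{Z_{i-1}}{W_i}.$$

Add these inequalities and use $c(m_1)/W_1\le1$. We obtain $1/e_0\le1+G$, where $G$ is the right side of (2.6). Given $Y$, this event has probability at most $G$. ∎

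**Remark 2.1 (About the connection with TD learning).** For a function $f$ of the completed string, let $v(x)$ be its expectation under the target given the prefix $x$. Theorem 2.1 yields $v(x)=\mathbb E[v(xY_1^{\tau\wedge L})]$. This is a generalized Bellman equation in the sense of Yu et al. (2018), and its validity for all $f$ expresses losslessness. Bootstrapping in TD corresponds here to starting a new round.

## 3 The Optimal Speed

We state the results in Section 3.1 and prove them in Sections 3.2 and 3.3. Throughout, $B$ is sufficiently large. The letter $C$ denotes constants that may change from line to line and do not depend on $B$ or $T$. These constants and the threshold for $B$ depend only on $(D,\chi)$ under Condition 2.1, and only on $\mathcal A$ and the law of $(d_x,q_x)$ under Condition 2.2.

### 3.1 Main Results

Under Condition 2.2, define
$$\Lambda_B=\begin{cases}\log B-\frac12\log\log B&\text{if }V>0,\\ \log B&\text{if }V=0.\end{cases}$$
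Let $R^*(T,B)$ be the infimum of $\mathbb ER$ over all lossless decoders.

**Theorem 3.1.** *Under Condition 2.2,*
$$\frac{\Lambda_B}D-C\ \le\ \liminf_{T\to\infty}\frac T{R^*(T,B)}\ \le\ \limsup_{T\to\infty}\frac T{R^*(T,B)}\ \le\ \frac{\Lambda_B}D+C .$$

This is the combination of the next two theorems.

**Theorem 3.2 (Achievability).**

*(i) Under either Condition 2.1 or Condition 2.2, our scheme with the tree of Example 2.1 satisfies*
$$\liminf_{T\to\infty}\frac T{\mathbb ER}\ge\frac{\log B-\frac12\log\log B}D-C .$$

*(ii) Under Condition 2.2 with $V=0$, our scheme with the tree of Example 2.2 satisfies $\liminf_{T\to\infty}T/\mathbb ER\ge(\log B)/D-C$.*

**Theorem 3.3 (Converse).** *Under Condition 2.2, there is a constant $C$ with the following properties.*

*(i) For every $T$, every lossless decoder has speed at most $\Lambda_B/D+C$.*

*(ii) Consider decoders, not necessarily lossless, that make at most $T/(\Lambda_B/D+C)$ calls. The total variation distance between their output distribution and the target, averaged over the environment, tends to one as $T\to\infty$.*

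These theorems also give a minimax statement that involves no independence assumption.

**Corollary 3.1.** *Let $q^\circ$ be a distribution on $\mathcal A$ with two distinct positive entries. Let $D$ be its divergence from the uniform distribution, and let $\chi\ge|\mathcal A|\sum_yq^\circ(y)^2$. Over the pairs of models satisfying Condition 2.1, the best worst-case speed of a lossless decoder, as $T\to\infty$, is $(\log B-\frac12\log\log B)/D+O(1)$.*

**Proof.** Theorem 3.2(i) attains this speed. For the converse, let each $q_x$ be an independent uniformly random permutation of $q^\circ$, and let $d_x$ be constant. Then $p_x$ is uniform, $V>0$, and every realization satisfies Condition 2.1. The worst-case expected number of calls is at least the average, so Theorem 3.3(i) applies. ∎

**Remark 3.1 (About the second term).** Informally, a round ends when the likelihood ratio reaches the width of the tree. If $V>0$, the depth at which this happens has unpredictable fluctuations of order $\sqrt{\log B}$. The budget must be spread over that many levels, which leaves a width of order $B/\sqrt{\log B}$. The peaked tree is designed to do exactly this.

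### 3.2 Proof of Theorem 3.2

We treat both conditions together. Let $\mathcal H_t$ be generated by $Y_1^t$ and the environment at its proper prefixes. There are adapted variables $\xi_t\ge\log\rho_t$ such that
$$\mathbb E[\xi_t\mid\mathcal H_{t-1}]=D,\qquad \mathbb E[e^{|\xi_t|}\mid\mathcal H_{t-1}]\le C_0. \tag{3.1}$$
Under Condition 2.2, take $\xi_t=\log\rho_t$ and $C_0=|\mathcal A|+1$, using (2.1). Under Condition 2.1, take $\xi_t=\log\rho_t+D-\mathbb E[\log\rho_t\mid\mathcal H_{t-1}]$ and $C_0=\chi e^D+1$.

Put $S_t=\xi_1+\cdots+\xi_t$, so that $Z_t\le e^{S_t}$. Define the passage times
$$\sigma_b=\min\{t\ge0:S_t>b\}.$$
In particular, $\sigma_b=0$ for $b<0$. The following two lemmas are proved in Appendices A and B.

**Lemma 3.1.** *Under (3.1), there are constants $v$ and $C$, depending only on $D$ and $C_0$, such that:*

*(i) $\mathbb E[e^{\theta(\xi_t-D)}\mid\mathcal H_{t-1}]\le e^{v\theta^2}$ for $|\theta|\le1/2$.*

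*(ii) For every real $b$, $\ \mathbb E(\sigma_b-\sigma_{b-1})^2\le C$ and $\ \mathbb E\sum_{0\le j<\sigma_b}e^{(S_j-b)/2}\le C$.*

*(iii) If $a\ge0$ and a random time $\tau$ satisfies*
$$\mathbb P(\tau<\sigma_{a-k})\le C_1e^{-k/2},\qquad k=0,1,2,\ldots, \tag{3.2}$$
*then $\mathbb E[\tau\wedge\sigma_a]\ge a/D-C\sqrt{C_1}$.*

**Lemma 3.2.** *The size $N$ of the peaked tree satisfies $\mathbb E\lceil N/B\rceil\le1+Cn^2e^{s-a}$.*

The main task is to verify (3.2) for each tree. Fix $k$ and put $b=a-k$. We apply Lemma 2.1 with $t=\sigma_b-1$, conditionally on $Y$ and the environment. If $\sigma_b\le1$, the event $\tau<\sigma_b$ is empty.

**Step 1: The peaked tree.** Put $\theta=2/(Ds)$. For large $B$ we have $s\ge2$, $\theta\le1/4$ and $v\theta^2\le1/(2s)$. Define
$$\Gamma=\max_{0\le j\le n}e^{\theta(S_j-Dj)},\qquad \Gamma'=e^{(\sigma_a-n)/s}.$$

If $j\le n$ and $j<\sigma_b$, then $S_j-a\le-k$. Since $a=Dn$, it follows that
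$$S_j-a\le-\frac k2+\theta(S_j-a)=-\frac k2+\theta(S_j-Dj)-\frac{2(n-j)}s .$$
Apply this at $j-1$ and $j$, and use (2.2). For $1\le j\le n$ with $j<\sigma_b$, we get
$$\frac{\max\{Z_{j-1},Z_j\}}{W_j}\le e^{-k/2}\,\Gamma\,e^{-(n-j)/s}.$$
For $n<j<\sigma_b$, the same ratio is at most $e^{-k}e^{(j-n)/s}\le e^{-k}\Gamma'$.

By (2.5), $c(m_j)\le2/s$ for $2\le j\le n$, and $c(m_j)=0$ for $j>n$. Also $(2/s)\sum_{i\ge0}e^{-i/s}\le4$. Lemma 2.1 therefore gives
$$\mathbb P(\tau<\sigma_b)\le5e^{-k/2}\,\mathbb E\Gamma+e^{-k}\,\mathbb E\Gamma' .$$

The process $e^{\theta(S_j-Dj)}$ is a submartingale. Doob's $L^2$ inequality and Lemma 3.1(i) give
$$\mathbb E\Gamma^2\le4e^{4v\theta^2n}=4e^{16v/D^2}.$$
For integers $i\ge0$, Chernoff's bound gives
$$\mathbb P(\sigma_a>n+i)\le\mathbb P(S_{n+i}\le Dn)\le e^{-2i/s+v\theta^2(n+i)}\le e^{4v/D^2}e^{-3i/(2s)}.$$
Hence
$$\mathbb E\Gamma'\le1+(e^{1/s}-1)\sum_{i\ge0}e^{i/s}\,\mathbb P(\sigma_a>n+i)\le C.$$
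This proves (3.2) for the peaked tree.

**Step 2: The tree of Example 2.2.** Along the target path, $S_t$ agrees almost surely with the sum used in that example, and $Z_t=e^{S_t}$ is nondecreasing. In this step, $W_j$ denotes the power of two defined there, whether or not the path has been cut off.

If the path is cut off at a depth less than $\sigma_b$, then $2\sum_{1\le j<\sigma_b}W_j/B\ge1$. If it is not, then Lemma 2.1 and $c(m_j)\le m_j$ bound the conditional probability of $\tau<\sigma_b$ by $2\sum_{1\le j<\sigma_b}Z_j/W_j$. In both cases that probability is at most
$$2\sum_{1\le j<\sigma_b}\Big(\frac{W_j}B+\frac{Z_j}{W_j}\Big)\le2\sum_{j=1}^{\sigma_b}e^{(S_{j-1}-a)/2}(1+2\rho_j).$$

The event $\{j\le\sigma_b\}$ belongs to $\mathcal H_{j-1}$. By (2.1) and Lemma 3.1(ii), the expectation of the last sum is at most $Ce^{-k/2}$. This proves (3.2) for the second tree.

**Step 3: From one round to many.** Use the description of the rounds in Theorem 2.1, continued along an infinite target sequence. Let $\tau_r$ be the length of round $r$. Let $\tau'_r$ be the minimum of $\tau_r$ and the passage time $\sigma_a$ measured from the start of that round.

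Each round starts at a randomized stopping time, so (3.1) holds from that time onward, conditionally on the past. Steps 1 and 2 and Lemma 3.1 therefore give
$$\mathbb E[\tau'_r\mid\text{past}]\ge\mu:=a/D-C,\qquad \mathbb E[(\tau'_r)^2\mid\text{past}]\le C(a+1)^2.$$
The second bound follows from Lemma 3.1(ii) and Minkowski's inequality.

Let $J\le T$ be the first $r$ with $\tau_1+\cdots+\tau_r\ge T$. The event $\{J\ge r\}$ is determined before round $r$. Thus
$$\mu\,\mathbb EJ\le\mathbb E\sum_{r\le J}\tau'_r\le T+\mathbb E\tau'_J\le T+\Big(\sum_{r\le T}\mathbb E(\tau'_r)^2\Big)^{1/2}\le T+C(a+1)\sqrt T .$$

For the second tree, $R\le J$ and $a=\log B$, which proves (ii). For the peaked tree, each round draws a fresh tree, so Lemma 3.2 gives $\mathbb ER\le(1+Cn^2e^{s-a})\,\mathbb EJ$. Since $\mu n^2e^{s-a}\to0$ as $B\to\infty$, part (i) follows from (2.3). ∎

### 3.3 Proof of Theorem 3.3

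A target sample has log-likelihood ratio about $DT$. We show that each call can account for only $\Lambda_B+O(1)$ of it, apart from a negligible contribution of atypical stretches.

For a law $\nu$ on the real line, let $Q(\nu,h)=\sup_z\nu([z,z+h])$. We use the Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2): there is an absolute constant $C$ such that, for any laws $\nu_1,\ldots,\nu_l$ and any $0<\epsilon\le1$,
$$Q(\nu_1*\cdots*\nu_l,\,1)\le\frac C\epsilon\Big(\sum_{i=1}^l\big(1-Q(\nu_i,\epsilon)\big)\Big)^{-1/2}. \tag{3.3}$$

An *edge* is a pair $(x,y)$ of a string and a token. A *segment* is a sequence of consecutive edges. Its *gain* is the sum of $\log\rho_x(y)$ over its edges, possibly $-\infty$.

**Step 1: Atypical segments.** Suppose first that $V>0$. Fix a regular conditional law of $q_x$ given $d_x$. For an edge with $p_x(y)>0$, define the probability measure
$$\nu_{d_x,y}(A)=\mathbb E\big[\rho_x(y)\,\mathbf 1\{\log\rho_x(y)\in A\}\mid d_x\big].$$
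This is the conditional law of the log-ratio of a target edge, given $d_x$ and the token $y$.

Call the edge *noisy* if $Q(\nu_{d_x,y},\epsilon)\le1-\epsilon$. Every law other than a point mass satisfies this inequality for all small $\epsilon$. Since $V>0$, we can fix $\epsilon$ so that a target edge is noisy with positive probability. By (2.1) and dominated convergence, we can then fix $\theta\in(0,1/2]$ such that
$$\gamma:=\mathbb E\exp\big(2\theta\log\rho_1-\mathbf 1\{\text{the first edge is noisy}\}\big)<1 .$$

Put $n_0=(\theta/4)\log B$. Call a segment *rich* if it has at least $n_0$ noisy edges. Call it *bad* if it is not rich and its gain exceeds $\Lambda_B$. Note that $\Lambda_B\ge\frac12\log B$. A segment with gain $g$ and $i$ noisy edges therefore satisfies
$$g^+\,\mathbf 1\{\text{bad}\}\le\theta^{-1}e^{\theta g}\cdot e^{\theta(g-\frac12\log B)}\cdot e^{n_0-i}.$$

The target edges are i.i.d. Summing over all lengths, the expected total gain of the bad segments that start at a given position of a target sequence is at most
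$$\delta:=\frac{\gamma}{\theta(1-\gamma)}\,B^{-\theta/4}. \tag{3.4}$$

If $V=0$, we declare every segment rich and put $\delta=0$.

**Step 2: The gain from one call.** Let $\mathcal Q_r$ be the set evaluated after $r$ calls. Let $\mathcal F_r$ be generated by all the $d_x$, the decoder's random seed, and the values $q_x$ for $x\in\mathcal Q_r$. Then $\mathcal Q_r$ and the event $\{R\ge r\}$ are determined by $\mathcal F_{r-1}$.

Given $\mathcal F_{r-1}$, the unevaluated $q_x$ remain independent, with their original conditional laws given $d_x$. This holds because every decision so far depends only on values already seen.

For $x\in\mathcal Q_r\setminus\mathcal Q_{r-1}$ and $y\in\mathcal A$, consider the segment that starts at the shortest prefix of $x$ outside $\mathcal Q_{r-1}$ and ends with the edge $(x,y)$. There are at most $B|\mathcal A|$ such segments. The collection of these segments, and which of them are rich, is determined by $\mathcal F_{r-1}$.

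Let $g$ be the gain of one rich segment in this collection. If $p_x(y)=0$ on one of its edges, then $g=-\infty$ almost surely. Otherwise its ratios are conditionally independent with mean one. If $V=0$, Markov's inequality gives $\mathbb P(g\ge h\mid\mathcal F_{r-1})\le e^{-h}$.

If $V>0$, let $\nu$ be the convolution of the laws $\nu_{d_x,y}$ along the segment. A change of measure and (3.3) give
$$\mathbb P(g\ge h\mid\mathcal F_{r-1})=\int_{[h,\infty)}e^{-z}\,\nu(dz)\le Q(\nu,1)\sum_{i\ge0}e^{-h-i}\le\frac{Ce^{-h}}{\sqrt{\log B}} .$$

Let $M_r$ be the maximum of $\Lambda_B$ and the gains of the rich segments of call $r$. In both cases, a union bound gives $\mathbb P(M_r>\Lambda_B+z\mid\mathcal F_{r-1})\le Ce^{-z}$ for $z\ge0$. Integrating and then applying Jensen's inequality, we obtain a constant $C_2$ with
$$\mathbb E[e^{M_r/2}\mid\mathcal F_{r-1}]\le e^{(\Lambda_B+C_2)/2},\qquad \mathbb E[M_r\mid\mathcal F_{r-1}]\le\Lambda_B+C_2. \tag{3.5}$$

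**Step 3: Decomposing the output.** For a string of length $T$, let $G$ be its total gain, and let $H$ be the sum of the gains of all its bad segments.

The sets $\mathcal Q_r$ are increasing and closed under prefixes. Hence the edges of the output split into at most one segment from each call, followed by a possibly empty final segment whose edges leave unevaluated strings. Let $g_*$ be the gain of that final segment.

A segment from call $r$ either has gain at most $M_r$ or is bad. Therefore
$$G-H\le\sum_{r=1}^RM_r+g_*. \tag{3.6}$$
The output is determined by $\mathcal F_R$, and the unevaluated ratios are conditionally independent with mean at most one. Thus
$$\mathbb E[e^{g_*}\mid\mathcal F_R]\le1. \tag{3.7}$$

For a lossless decoder, $\mathbb EG=DT$, and $\mathbb EH\le\delta T$ by (3.4). The variable $g_*$ is integrable by (2.1), and $\mathbb Eg_*\le0$ by (3.7). Taking expectations in (3.6) gives
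$$(D-\delta)T\le(\Lambda_B+C_2)\,\mathbb ER .$$
Since $\delta\log B\to0$ as $B\to\infty$, this proves (i).

For (ii), put $\eta=1/\log B$ and consider the event
$$E=\{G-H\ge(D-\delta-\eta)T\},$$
which depends only on the environment and the string.

Under the target, $G/T\to D$ almost surely. The variable $H$ is at most the sum, over the first $T$ positions, of the total gain of all bad segments starting there in the infinite target sequence. The ergodic theorem and (3.4) give $\limsup H/T\le\delta$. Hence the probability of $E$ under the target tends to one.

Now let a decoder make at most $r$ calls, where $r(\Lambda_B+C_2)\le(D-\delta-2\eta)T$. Add empty calls so that it makes exactly $r$. By (3.5)–(3.7), its output satisfies
$$\mathbb Ee^{(G-H)/2}\le e^{r(\Lambda_B+C_2)/2}.$$
The probability of $E$ under this decoder is thus at most $e^{-\eta T/2}$, so the average total variation distance tends to one. Finally, $(\Lambda_B+C_2)/(D-\delta-2\eta)\le\Lambda_B/D+C$ for large $B$. This proves (ii). ∎

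## 4 Two Examples

### 4.1 A Good Draft and Token-by-Token Verification

Let $\mathcal A=\{0,1\}$, let $d_x$ be constant, and let $q_x(1)=\frac12\pm\varepsilon$ with independent fair signs, where $0<\varepsilon<\frac12$. Then $p_x$ is uniform, $V>0$ and $D\le4\varepsilon^2$. Our scheme has asymptotic speed at least $(1-o(1))\log B/(4\varepsilon^2)$ as $B\to\infty$.

Call a decoder *token-by-token* if it operates as follows. In each call it evaluates a tree of at most $B$ strings rooted at the current output. It then emits tokens until the output leaves that tree. It makes no use of $q_x$ before its output reaches $x$.

**Proposition 4.1.** *In this example, every lossless token-by-token decoder has speed at most $(1+\log_2B)/\varepsilon$.*

**Proof.** Condition on everything the decoder has used, including the current tree, just before it looks at the sign of the current context. That sign is still fair. Let $\alpha_+$ and $\alpha_-$ be the conditional probabilities of emitting $1$ under the two signs.

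By losslessness, the token favored by the sign is emitted with overall probability $\frac12+\varepsilon$. Hence $\mathbb E(\alpha_+-\alpha_-)=2\varepsilon$. The conditional probability of emitting $1$ is $(\alpha_++\alpha_-)/2$, so each token has conditional probability at least $|\alpha_+-\alpha_-|/2$.

Call a token *light* if it leads to the smaller of the two subtrees, possibly empty, with ties broken in a fixed way. The expected number of light tokens in the output is then at least $\varepsilon T$. Each light token at least halves the remaining subtree, so one call yields at most $1+\log_2B$ of them. ∎

For large $B$, our scheme is thus faster than every such decoder by a factor of order at least $1/\varepsilon$.

### 4.2 A Deterministic Target

Suppose Condition 2.2 holds and each $q_x$ is a point mass, as in greedy decoding. Then $\log\rho_1=-\log p_\emptyset(Y_1)$. Hence $V=0$, and $D$ is the mean entropy of the calibrated draft.

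Theorem 3.1 gives the speed $(\log B)/D+O(1)$. This agrees with the mean phrase length of a Tunstall code with $B$ phrases (Tunstall, 1967). The $\log\log B$ loss therefore separates greedy decoding from sampling problems such as that of Section 4.1.

## 5 Conclusion

We have determined, up to an additive constant, the optimal number of tokens per target call in lossless speculative decoding. The characterization holds for every law of independent contexts, and in the minimax sense for the classes of models with bounded mismatch in Corollary 3.1. The optimal speed is attained by a verifier that stops when a trace of importance sampling ratios would leave its range, used with a tree whose width is concentrated where that is likely to happen.

The results are asymptotic in $B$. We have not optimized the additive constants, and the one in the converse depends on the vocabulary size. We count target calls only and report no experiments. Accounting for drafting time, and adapting the tree to an unknown or changing divergence, remain to be done.

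## Appendix A: Proof of Lemma 3.1

**(i)** We use $e^z\le1+z+\frac12z^2e^{|z|}$ and $z^2\le8e^{|z|/2}$. For $|\theta|\le\frac12$, these inequalities and (3.1) give
$$\mathbb E[e^{\theta(\xi_t-D)}\mid\mathcal H_{t-1}]\le1+4\theta^2\,\mathbb E[e^{|\xi_t-D|}\mid\mathcal H_{t-1}]\le1+4C_0e^D\theta^2 .$$
So we may take $v=4C_0e^D$.

**(ii)** Put $\theta_0=\min\{1/2,\,D/(2v)\}$. By (i) and Chernoff's bound, for any finite stopping time $\sigma$,
$$\mathbb P(S_{\sigma+t}-S_\sigma\le z)\le e^{\theta_0z-\theta_0Dt/2}.$$
In particular, all passage times are finite. Since $S_{\sigma_{b-1}}>b-1$, taking $\sigma=\sigma_{b-1}$ and $z=1$ gives
$$\mathbb P(\sigma_b-\sigma_{b-1}>t)\le e^{\theta_0-\theta_0Dt/2}.$$
This proves the first bound.

For $\sigma_{b-i-1}\le j<\sigma_{b-i}$ we have $S_j\le b-i$. Hence
$$\mathbb E\sum_{0\le j<\sigma_b}e^{(S_j-b)/2}\le\sum_{i\ge0}e^{-i/2}\,\mathbb E(\sigma_{b-i}-\sigma_{b-i-1})\le C .$$

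**(iii)** The time $\sigma_a$ is integrable, and the increments of the martingale $S_t-Dt$ have bounded conditional first absolute moments. Optional stopping gives $D\,\mathbb E\sigma_a=\mathbb ES_{\sigma_a}\ge a$. Moreover,
$$\sigma_a-\tau\wedge\sigma_a\le\sum_{k\ge0}(\sigma_{a-k}-\sigma_{a-k-1})\,\mathbf 1\{\tau<\sigma_{a-k}\}.$$
By the Cauchy–Schwarz inequality, (ii) and (3.2), the right side has expectation at most $C\sqrt{C_1}\sum_{k\ge0}e^{-k/4}$. ∎

## Appendix B: Proof of Lemma 3.2

Truncation at the horizon only removes nodes, so we ignore it. Let $N_t$ be the number of nodes at depth $t$. Then $\mathbb EN_t=W_t$, and
$$\mathbb EN\le1+(1+2s)e^a\le4se^a\le B/2 .$$

The sequence $N_t/W_t$ is a martingale. An offspring number with mean $m$ has variance at most $m$. Therefore
$$\operatorname{Var}(N_t/W_t)\le\sum_{j=1}^t\frac{m_jW_{j-1}}{W_j^2}=\sum_{j=1}^t\frac1{W_j}\le\frac{te^s}{W_t}.$$
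The last step uses $W_j\ge\min\{W_1,W_t\}\ge e^{-s}W_t$ for $1\le j\le t$. Minkowski's inequality now gives
$$\sqrt{\operatorname{Var}N}\le e^{(a+s)/2}\sum_{t\ge1}\sqrt t\,e^{-|t-n|/(2s)}\le Cn\,e^{(a+s)/2}.$$

On the event $N>B$ we have $N-\mathbb EN\ge N/2$, and so $N/B\le4(N-\mathbb EN)^2/B^2$. Since $B\ge e^a$, we conclude that
$$\mathbb E\lceil N/B\rceil\le1+4\operatorname{Var}(N)/B^2\le1+Cn^2e^{s-a}.\qquad∎$$
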